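\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\def\F{\mathcal F}
\def\M{\mathcal M}
\def\C{\mathcal C}
\def\HH{\mathcal H}

\title{Logical Relations among Antecedents, Conjunction, and T-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask which logical relations among the antecedents of $n$ conditional events lead to sharp prevision bounds for their conjunction that can be written by means of t-norms. The consequents are assumed to be logically unconstrained. We show that the lower bound is always a product of Lukasiewicz t-norms if and only if the upper bound is always a product of Minimum t-norms, and that this happens exactly under two simple conditions on the antecedents. The conditions hold, for instance, when any two antecedents are nested or incompatible. Under them, an explicit one-parameter family of products of Frank t-norms gives all the coherent previsions. In every other case the lower bound is not piecewise polynomial. We also characterize when the lower bound is zero, and we compute it in two cases where the conditions fail.
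\keywords{Coherence, Conditional Event, Conjunction, Logical Dependence, Fr\'echet-Hoeffding Bounds, Frank t-norm.}
\end{abstract}

\section{Introduction}
We work in de Finetti's setting of coherence, with the conjunction of conditional events defined by Gilio and Sanfilippo as a conditional random quantity (\cite{GiSa14,GiSa19,GiSa20}; for related notions see \cite{Kauf09,McGee89}). Let $x=P(A|H)$ and $y=P(B|K)$. Under logical independence, the coherent previsions of $(A|H)\wedge(B|K)$ are the values $T_\lambda(x,y)$ of the Frank t-norms (\cite[Theorem 4]{GiSa19T}). When $HK=\emptyset$, only the product $xy$ remains (\cite[Theorem 7]{GiSa19T}, for $A=B$; see also \cite{GiSa14}). The first result is extended in \cite{GiSa21} to $n$ logically independent conditional events. Bounds given by t-norms for a different operation, the quasi conjunction, are studied in \cite{GiSa13}.

With three or more conditional events there are many intermediate situations, where some antecedents exclude each other, some imply others, and some overlap. We ask in which of them the sharp bounds can still be built from the Lukasiewicz, Product and Minimum t-norms. We allow arbitrary logical relations among the antecedents and assume that there are no constraints on the consequents.

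We introduce a class of families of antecedents, which we call hierarchical. For this class we show that the coherent previsions of the conjunction are the values of an explicit product of Frank t-norms (Theorem \ref{THM:MAIN}). Logical independence and pairwise incompatibility are its two extreme cases. Then we prove that the class cannot be enlarged: for every other family the lower bound is not piecewise polynomial, and the upper bound is not always a product of Minimum t-norms (Theorem \ref{THM:CHAR}).

Finally, we study the lower bound outside the class. It vanishes exactly when the Lukasiewicz t-norm vanishes on some subfamily with compatible antecedents (Theorem \ref{THM:ZERO}). We compute it when the only relation is $H_1\cdots H_n=\emptyset$ (Theorem \ref{THM:JOINT}). When no three antecedents are compatible and the probabilities are equal, we give a sharp inequality whose equality case is governed by Hamiltonian paths (Theorem \ref{THM:HAM}).

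\section{Preliminary Notions and Results}
Let $E_1|H_1,\ldots,E_n|H_n$ be conditional events, with $H_i\neq\emptyset$, and let $N=\{1,\ldots,n\}$. For $S\subseteq N$ we set $\HH_S=\bigvee_{i\in S}H_i$, and we write $S-i$ for $S\setminus\{i\}$. We call $S$ \emph{compatible} if $\bigwedge_{i\in S}H_i\neq\emptyset$. A nonempty set $J\subseteq N$ is a \emph{pattern} if it is logically possible that exactly the antecedents $H_i$, $i\in J$, are true. Thus the compatible sets are the subsets of the patterns.

\smallskip\noindent
\textbf{Assumption.} Throughout the paper the consequents are logically unconstrained: every possible truth assignment to $H_1,\ldots,H_n$ can occur together with every truth assignment to $E_1,\ldots,E_n$.
\smallskip

The constituents contained in $\HH_N$ are then the pairs $(J,F)$, where $J$ is a pattern and $F\subseteq J$. On $(J,F)$ the conditional event $E_i|H_i$ is false for $i\in F$, true for $i\in J\setminus F$, and void for $i\notin J$. The constituent $\overline{\HH}_N$, if it is possible, is denoted by $(\emptyset,\emptyset)$. In this notation the conjunction of \cite{GiSa19} reads as follows.

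\begin{definition}
Let $\M=(x_S:\emptyset\neq S\subseteq N)$ be a prevision assessment, and set $x_\emptyset=1$. The conjunction $\C_S=\bigwedge_{i\in S}(E_i|H_i)$ is the random quantity, conditional on $\HH_S$ and with prevision $x_S$, given by
\begin{equation}\label{EQ:CONJ}
\C_S(J,F)=\begin{cases}x_{S\setminus J},&\text{if }F\cap S=\emptyset,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}
In particular $\C_i=E_i|H_i$, and $\C_S=x_S$ when $\HH_S$ is false. We set
\[
x_i=P(E_i|H_i),\qquad p_i=1-x_i,\qquad p(S)=\textstyle\sum_{i\in S}p_i.
\]

An assessment is coherent if and only if, for every subfamily, the assessed vector is a convex combination of the values which the subfamily takes when at least one of its conditioning events is true (see \cite[Theorem 1]{GiSa20}). Consider a subfamily of $\F=\{\C_S:\emptyset\neq S\subseteq N\}$, and let $U$ be the union of its index sets. The disjunction of its conditioning events is $\HH_U$, as it is for the larger subfamily $\{\C_S:\emptyset\ne S\subseteq U\}$. So the criterion takes the form below.

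\begin{lemma}\label{LEM:COH}
The assessment $\M$ on $\F$ is coherent if and only if, for every nonempty $U\subseteq N$, there is a probability distribution $w$ on the constituents contained in $\HH_U$ such that
\[
(\Sigma_U)\qquad \textstyle\sum_{(J,F)}w(J,F)\,\C_S(J,F)=x_S,\qquad \emptyset\ne S\subseteq U.
\]
\end{lemma}
For $S=\{i\}$ the equation means that $w(\overline{E}_iH_i)=p_i\,w(H_i)$.

\begin{remark}\label{REM:WEIGHTS}
Let $w$ be nonnegative weights on the constituents, with $w(H_i)>0$ for every $i$. By recursion on $|S|$, define $x_S$ as the $w$-weighted average of $\C_S$ over $\HH_S$. The resulting assessment is coherent, because $w(\cdot|\HH_U)$ solves $(\Sigma_U)$. We say that it is \emph{generated} by $w$. When we list weights, the constituents not listed have weight zero.
\end{remark}

Part (a) of the next lemma is known (\cite[Theorem 15]{GiSa20}, stated there under logical independence).

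\begin{lemma}\label{LEM:BASIC}
Let $\M$ be coherent.
\begin{enumerate}
\item[(a)] There are events $A_1,\ldots,A_n$ in some probability space such that $x_S=P(\bigwedge_{i\in S}A_i)$ for every $S$. In particular $0\le\C_{S'}\le\C_S\le1$ when $S\subseteq S'$.
\item[(b)] If $\HH_S\HH_{S'}=\emptyset$, then $x_{S\cup S'}=x_Sx_{S'}$ and $\C_{S\cup S'}=\C_S\,\C_{S'}$.
\item[(c)] If $k\notin S$, $\HH_S\subseteq H_k$ and $\C_S\le\gamma$, then $x_{S\cup\{k\}}\le\gamma x_k$ and $x_S-x_{S\cup\{k\}}\le\gamma p_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We show by induction on $|U|$ that $(x_S)_{S\subseteq U}$ has such a representation. Let $(J,F)$ be contained in $\HH_U$. The vector $(\C_S(J,F))_{S\subseteq U}$ is represented by the events obtained for the smaller set $U\setminus J$, together with the sure event for $i\in J\setminus F$ and the impossible event for $i\in F$. By $(\Sigma_U)$, the vector $(x_S)_{S\subseteq U}$ is a mixture of these vectors.

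(b) We use induction on $|S|+|S'|$; the case where one set is empty is trivial. By (\ref{EQ:CONJ}) and the induction hypothesis, $\C_{S\cup S'}=\C_Sx_{S'}$ on $\HH_S$, and $\C_{S\cup S'}=x_S\C_{S'}$ on $\HH_{S'}$. Hence on $\HH_{S\cup S'}$ we have
\[
\C_{S\cup S'}=\C_Sx_{S'}+x_S\C_{S'}-x_Sx_{S'}.
\]
Averaging with a solution of $(\Sigma_{S\cup S'})$ gives $x_{S\cup S'}=x_Sx_{S'}$. The second identity now holds on every constituent.

(c) Let $U=S\cup\{k\}$. On $\HH_U=H_k$ we have $\C_U=\C_k\C_S\le\gamma\,\C_k$ and $\C_S-\C_U\le\gamma(1-\C_k)$. It suffices to average with a solution of $(\Sigma_U)$.
\qed\end{proof}

For $\mathbf x=(x_1,\ldots,x_n)\in[0,1]^n$, let $Z(\mathbf x)$ be the set of the values $x_N$ in the coherent assessments on $\F$ which extend $\mathbf x$. It is compact by Lemmas \ref{LEM:COH} and \ref{LEM:BASIC}(a), and nonempty by Proposition \ref{PROP:INNER} below. Its minimum $z'(\mathbf x)$ and its maximum $z''(\mathbf x)$ are the sharp lower and upper bounds.

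The Frank t-norms are $T_0=T_M$ (the minimum), $T_1=T_P$ (the product), $T_\infty=T_L$, where $T_L(u,v)=\max\{u+v-1,0\}$, and
\[
T_\lambda(u,v)=\log_\lambda\Big(1+\frac{(\lambda^u-1)(\lambda^v-1)}{\lambda-1}\Big)
\]
for the other $\lambda\in[0,+\infty]$. They are associative, jointly continuous in $(\lambda,u,v)$, and satisfy $T_L\le T_\lambda\le T_M$ (\cite{KlMP00}). For $B\subseteq N$ and for a partition $\pi$ of $N$ we write
\[
T_\lambda[B]=T_\lambda(x_i:i\in B),\qquad T_\lambda[\pi]=\prod_{B\in\pi}T_\lambda[B],
\]
with $T_\lambda[\emptyset]=1$. In particular $T_L[B]=\max\{1-p(B),0\}$. For unconditional events with probabilities $x_i$, $i\in B$, the possible probabilities of the conjunction are exactly the numbers from $T_L[B]$ to $T_M[B]$ (\cite{Frec35}).

\section{Representation by Products of Frank t-norms}
We first give some values which are coherent whatever the relations among the antecedents are.

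\begin{proposition}\label{PROP:INNER}
If $\pi$ is a partition of $N$ into compatible sets, then every $z$ with $T_L[\pi]\le z\le T_M[\pi]$ belongs to $Z(\mathbf x)$.
\end{proposition}
\begin{proof}
Call $\pi$ \emph{sequential} if there are patterns $J_1,\ldots,J_r$ such that its blocks are $B_h=J_h\setminus(J_1\cup\cdots\cup J_{h-1})$.

Suppose first that $\pi$ is sequential. Write $z=z_1\cdots z_r$, with $T_L[B_h]\le z_h\le T_M[B_h]$. Choose events $A_i$ with $P(A_i)=x_i$ and $P(\bigwedge_{i\in B_h}A_i)=z_h$, in such a way that different blocks are stochastically independent. Set $x_S=P(\bigwedge_{i\in S}A_i)$, so that $x_N=z$. Given $U\ne\emptyset$, let $B_h$ be the first block which meets $U$. Let $w$ be the distribution of $(J_h,F)$, where $F$ is the random set of the $i\in J_h$ such that $A_i$ is false. For $S\subseteq U$ we have $S\cap J_h=S\cap B_h$. Hence the $w$-average of $\C_S$ is $x_{S\cap B_h}x_{S\setminus B_h}=x_S$, and the assessment is coherent.

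Now let $\pi$ be arbitrary, and let $T$ be $T_L$ or $T_M$. Take a block $B$ with the smallest value $T[B]$ and a pattern $J_1\supseteq B$. Move the elements of $J_1\setminus B$ into $B$, one at a time, and consider the move of $i$ from a block $B'$.
\begin{itemize}
\item If $T=T_M$, the value of $B$ is unchanged and that of $B'$ does not decrease.
\item If $T=T_L$ and the value of $B$ is zero, it remains zero. Otherwise the values $0<a\le b$ of $B$ and $B'$ become $\max\{a-p_i,0\}$ and $b+p_i$, whose product is at most $ab$.
\end{itemize}
In both cases $B$ keeps the smallest value. When $B=J_1$, repeat the procedure on the remaining nonempty blocks, moving only elements outside $J_1$, and so on. We obtain sequential partitions $\pi'$ and $\pi''$ with $T_L[\pi']\le T_L[\pi]$ and $T_M[\pi'']\ge T_M[\pi]$. The intervals associated with $\pi'$ and $\pi''$ both contain $x_1\cdots x_n$. Hence their union contains the interval associated with $\pi$.
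\qed\end{proof}

\begin{definition}\label{DEF:HIER}
The family $H_1,\ldots,H_n$ is \emph{hierarchical} if the following conditions hold.
\begin{enumerate}
\item[(H1)] If $H_iH_k=\emptyset$, $H_iH_j\neq\emptyset$ and $H_jH_k\neq\emptyset$, then $H_i\vee H_k\subseteq H_j$.
\item[(H2)] If $H_iH_j\neq\emptyset$ for all $i,j\in S$, then $S$ is compatible.
\end{enumerate}
\end{definition}
Both conditions pass to subfamilies. They hold when $H_1\cdots H_n\neq\emptyset$. They also hold when any two antecedents are nested or incompatible, as happens for the nodes of an event tree or the classes of a taxonomy. The next lemma is a version for events of the classical decomposition of the comparability graph of a forest (\cite{Wolk62}).

\begin{lemma}\label{LEM:SPLIT}
Let the family be hierarchical, with $N$ not compatible. Then $N$ is a disjoint union $W\cup N_1\cup N_2$, with $N_1,N_2$ nonempty, such that $\HH_{N_1}\HH_{N_2}=\emptyset$ and $\HH_{N_1\cup N_2}\subseteq H_k$ for every $k\in W$.
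\end{lemma}
\begin{proof}
Let $W$ be the set of the $k$ such that $H_kH_i\neq\emptyset$ for all $i$. By (H2), $N'=N\setminus W$ is nonempty. For each $i\in N'$ there is $l\in N'$ with $H_iH_l=\emptyset$. Thus (H1) gives $H_i\subseteq H_k$ for every $k\in W$.

Choose $j\in N'$ such that $N_1=\{i\in N':H_iH_j\neq\emptyset\}$ has the largest cardinality. The set $N_2=N'\setminus N_1$ is nonempty. Suppose that $H_iH_l\ne\emptyset$ for some $i\in N_1$ and $l\in N_2$. Then $H_j\subseteq H_i$ by (H1). So $H_i$ is compatible with each antecedent indexed by $N_1\cup\{l\}$, against the choice of $j$.
\qed\end{proof}

Given a hierarchical family, we fix such a decomposition for $N$, then for $N_1$ and $N_2$, and so on until compatible sets are reached. For $\lambda\in[0,+\infty]$ we define two numbers $m_\lambda(N)$ and $g_\lambda(N)$. If $N$ is compatible, then $m_\lambda(N)=T_\lambda[N]$ and $g_\lambda(N)=1$. Otherwise
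\begin{equation}\label{EQ:REC}
\begin{aligned}
m_\lambda(N)&=T_\lambda\big(\min\{m_\lambda(N_1),m_\lambda(N_2)\},\,T_\lambda[W]\big),\\
g_\lambda(N)&=g_\lambda(N_1)\,g_\lambda(N_2)\,\max\{m_\lambda(N_1),m_\lambda(N_2)\}.
\end{aligned}
\end{equation}
Finally we set $\Phi_\lambda(N)=m_\lambda(N)\,g_\lambda(N)$.

\begin{theorem}\label{THM:MAIN}
If the family of antecedents is hierarchical, then for every $\mathbf x\in[0,1]^n$
\[
Z(\mathbf x)=[\Phi_\infty(N),\Phi_0(N)]=\{\Phi_\lambda(N):\lambda\in[0,+\infty]\}.
\]
Moreover, with $\pi$ ranging over the partitions of $N$ into compatible sets, each $\Phi_\lambda(N)$ has the form $T_\lambda[\pi]$, and
\[
z'(\mathbf x)=\min_\pi T_L[\pi],\qquad z''(\mathbf x)=\max_\pi T_M[\pi].
\]
\end{theorem}
\begin{proof}
Let $\M$ be a coherent extension of $\mathbf x$. We prove by induction that
\begin{align}
\C_N&\le g_0(N), & x_N&\le\Phi_0(N),\label{EQ:UP}\\
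m_\infty(N)\,\C_N&\le x_N, & x_N&\ge\Phi_\infty(N).\label{EQ:LOW}
\end{align}
If $N$ is compatible, these follow from $\C_N\le1$ and $T_L[N]\le x_N\le T_M[N]$, which hold by Lemma \ref{LEM:BASIC}(a). Otherwise let $N'=N_1\cup N_2$. By Lemma \ref{LEM:BASIC}(b), $x_{N'}=x_{N_1}x_{N_2}$, and on each constituent
\begin{equation}\label{EQ:ALT}
\C_{N'}=\C_{N_1}x_{N_2}\quad\text{or}\quad \C_{N'}=x_{N_1}\C_{N_2}.
\end{equation}
We set $a_\lambda=\min\{m_\lambda(N_1),m_\lambda(N_2)\}$, so that $\Phi_\lambda(N_1)\Phi_\lambda(N_2)=a_\lambda\, g_\lambda(N)$.

\emph{Upper bound.} By (\ref{EQ:ALT}) and the induction hypothesis,
\[
\C_N\le\C_{N'}\le\max\{g_0(N_1)\Phi_0(N_2),\,\Phi_0(N_1)g_0(N_2)\}=g_0(N).
\]
Then Lemma \ref{LEM:BASIC}(c) gives $x_N\le x_{N'\cup\{k\}}\le x_k\,g_0(N)$ for every $k\in W$. We also have $x_N\le x_{N'}\le a_0\,g_0(N)$. Together these inequalities prove (\ref{EQ:UP}).

\emph{Lower bound.} If $m_\infty(N)=0$, then (\ref{EQ:LOW}) is trivial. Otherwise $m_\infty(N)=a_\infty-p(W)>0$. By (\ref{EQ:ALT}) and the induction hypothesis, $\C_{N'}\le x_{N'}/a_\infty$. We apply the union bound to the events of Lemma \ref{LEM:BASIC}(a), and then Lemma \ref{LEM:BASIC}(c):
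\[
x_N\ \ge\ x_{N'}-\sum_{k\in W}\big(x_{N'}-x_{N'\cup\{k\}}\big)\ \ge\ x_{N'}-p(W)\frac{x_{N'}}{a_\infty}\ =\ m_\infty(N)\,\frac{x_{N'}}{a_\infty}.
\]
As $x_{N'}/a_\infty\ge\C_{N'}\ge\C_N$ and $x_{N'}/a_\infty\ge g_\infty(N)$, we obtain (\ref{EQ:LOW}).

\emph{Sharpness.} By induction, there is a partition $\pi_\lambda$ of $N$ into compatible sets such that $m_\lambda(N)$ is the value of $T_\lambda$ on one distinguished block, while $g_\lambda(N)$ is the product of its values on the other blocks. Indeed, take the partitions of $N_1$ and $N_2$, and add $W$ to the distinguished block with the smaller value. The enlarged block is the new distinguished block, and it is compatible because $\HH_{N'}\subseteq H_k$ for $k\in W$. Hence $\Phi_\lambda(N)=T_\lambda[\pi_\lambda]$, which belongs to $Z(\mathbf x)$ by Proposition \ref{PROP:INNER}.

By continuity in $\lambda$, these values fill $[\Phi_\infty(N),\Phi_0(N)]$, and this interval contains $Z(\mathbf x)$ by (\ref{EQ:UP}) and (\ref{EQ:LOW}). The formulas for $z'$ and $z''$ follow, since all the numbers $T_L[\pi]$ and $T_M[\pi]$ belong to $Z(\mathbf x)$.
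\qed\end{proof}

\begin{remark}
Given the decomposition, (\ref{EQ:REC}) yields both bounds with $O(n)$ arithmetic operations. The theorem describes the value $x_N$. It does not state that all the $x_S$ can be assessed by the same t-norm, which may fail even under logical independence (\cite[Example 1]{GiSa19T}).
\end{remark}

\begin{example}\label{EX:TREE}
Let $H_1H_3=\emptyset$ and $H_1\vee H_3\subseteq H_2$. The coherent previsions of $\C_{123}$ are the numbers
\[
T_\lambda\big(\min\{x_1,x_3\},x_2\big)\cdot\max\{x_1,x_3\},\qquad\lambda\in[0,+\infty].
\]
For $x_1=x_2=x_3=\frac34$ they form the interval $[\frac38,\frac9{16}]$, while the Fr\'echet-Hoeffding bounds are $\frac14$ and $\frac34$.
\end{example}

\section{Conjunction with Non-hierarchical Antecedents}
In this section we prove the converse of Theorem \ref{THM:MAIN}. We need a lower bound valid for all families, which we obtain by comparing the conjunction with a combination of bets on the single conditional events.

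\begin{lemma}\label{LEM:BET}
Let $\M$ be coherent, and let $s_1,\ldots,s_n\ge0$ be stakes such that
\begin{equation}\label{EQ:STAKES}
s_j\ge1+\textstyle\sum_{i\in J}s_ip_i\qquad\text{for every pattern $J$ and every $j\in J$.}
\end{equation}
Then, for every nonempty $U\subseteq N$,
\[
x_U\ \ge\ \min_J\ \frac{x_{U\setminus J}}{1+\sum_{i\in J\cap U}s_ip_i},
\]
where $J$ ranges over the patterns which meet $U$.
\end{lemma}
\begin{proof}
Let $\theta\ge0$ be the minimum, and let $G_U=1+\sum_{i\in U}s_i(\C_i-x_i)$. Then
\begin{equation}\label{EQ:GAIN}
G_U(J,F)=1+\sum_{i\in J\cap U}s_ip_i-\sum_{i\in F\cap U}s_i.
\end{equation}
By (\ref{EQ:STAKES}), $G_U\le0$ when $F\cap U\ne\emptyset$. Hence $\C_U\ge\theta G_U$ on all of $\HH_U$. Under a solution of $(\Sigma_U)$, the averages of $\C_U$ and $G_U$ are $x_U$ and $1$.
\qed\end{proof}

Let $\sigma$ be the maximum of $p(J)$ over the patterns. If $\sigma<1$, the stakes $s_i=1/(1-\sigma)$ satisfy (\ref{EQ:STAKES}), and we obtain
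\begin{equation}\label{EQ:SIGMA}
x_U\ \ge\ \min_J\ \frac{(1-\sigma)\,x_{U\setminus J}}{1-\sigma+p(J\cap U)}.
\end{equation}

We call a function on $[0,1]^n$ \emph{piecewise polynomial} if there is a finite set of polynomials such that at each point the function agrees with one of them.

\begin{theorem}\label{THM:CHAR}
The following conditions are equivalent.
\begin{enumerate}
\item[(i)] The family of antecedents is hierarchical.
\item[(ii)] For every $\mathbf x$ there is a partition $\pi$ of $N$ such that $z'(\mathbf x)=T_L[\pi]$.
\item[(iii)] For every $\mathbf x$ there is a partition $\pi$ of $N$ such that $z''(\mathbf x)=T_M[\pi]$.
\item[(iv)] The function $z'$ is piecewise polynomial.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{THM:MAIN}, (i) implies (ii) and (iii). Clearly (ii) implies (iv). We assume that (i) fails and show that (iv) and (iii) fail.

\smallskip\emph{Reduction to a subfamily.} Let $\emptyset\ne V\subseteq N$, and let $x_i=1$ for $i\notin V$. Then $Z(\mathbf x)$ coincides with the corresponding set for the subfamily indexed by $V$. Indeed, every coherent extension of $\mathbf x$ has $x_N=x_V$, by Lemma \ref{LEM:BASIC}(a). Conversely, extend a coherent assessment for $V$ by setting $x_S=x_{S\cap V}$. If $U$ meets $V$, take a solution of $(\Sigma_{U\cap V})$ for the subfamily, and refine each constituent to one where no conditional event outside $V$ is false. This solves $(\Sigma_U)$. If $U\cap V=\emptyset$, then $(\Sigma_U)$ is solved by the unit mass on any $(J,\emptyset)$ with $J\cap U\neq\emptyset$.

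The coordinates equal to $1$ do not affect the numbers $T_M[\pi]$ either. So it is enough to disprove (iv) and (iii) for one subfamily, which we choose as follows.
\begin{itemize}
\item If (H1) fails, we take three antecedents, labelled so that $H_1H_3=\emptyset$ while $H_1H_2$, $H_2H_3$ and $H_1\overline{H}_2$ are possible. We set $J_0=\{1\}$.
\item Otherwise (H2) fails, and we take a minimal set $V$ which violates it. Then $|V|\ge3$, and each $V-i$ is a pattern of the subfamily. We let $J_0$ be a pattern of the subfamily with minimum cardinality.
\end{itemize}
After relabelling, we may therefore assume that $n\ge3$ and that:
\begin{itemize}
\item $N-1$ and $N-3$ are patterns, while $N$ is not;
\item $J_0$ is a pattern of minimum cardinality $m$, with $1\in J_0$ and $2\notin J_0$;
\item $3\in J_0$ if $m\ge2$.
\end{itemize}
We set $R=N\setminus J_0$.

\smallskip\emph{Failure of (iv).} Let $0<t<\frac1{2n}$. If $m=1$, set $p_i=t$ for all $i$. If $m\ge2$, set $p_i=t$ for $i\in J_0$ and $p_i=2t$ for $i\in R$. Over the patterns, the minimum of $p(J)$ is $\mu=p(J_0)=mt$. The maximum is $\sigma=p(N)-t=\alpha t<1$, where $\alpha=n-1$ if $m=1$, and $\alpha=2n-m-1$ if $m\ge2$. In both cases $\alpha>m$. As $x_{N\setminus J}\ge1-\sigma-t+p(J)$, formula (\ref{EQ:SIGMA}) gives
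\begin{equation}\label{EQ:RAT}
z'(\mathbf x)\ \ge\ (1-\sigma)\Big(1-\frac{t}{1-\sigma+\mu}\Big)=\frac{(1-\sigma)(1-p(R))}{1-\sigma+\mu}.
\end{equation}

To show that equality holds, give weight $1-\sigma$ to $(J_0,\emptyset)$, weight $f_1$ to $(N-3,\{1\})$, and weight $f_j$ to $(N-1,\{j\})$ for $j\ne1$, where
\[
f_1=\frac{t(1-\sigma)}{1-t},\qquad f_j=p_j\big(\mu+(1-\sigma)\mathbf 1_{j\in J_0}-f_1\mathbf 1_{j=3}\big).
\]
These weights are positive, because $f_1<t\le\mu$. Since $p_1=p_3=t$ and $f_1=t(1-\sigma+f_1)$, we have
\[
\textstyle\sum_{j\neq1}f_j=\sigma\mu+(1-\sigma)(\mu-t)-tf_1=\mu-f_1.
\]
It follows that $f_j=p_j\,w(H_j)$ for every $j$, so the generated assessment extends $\mathbf x$.

The weight of $\HH_R$ is $\mu$. If $m\ge2$, then $R$ is contained in both $N-1$ and $N-3$, and $x_R=1-\sum_{j\in R}f_j/\mu=1-p(R)$. If $m=1$, then $R=N-1$ and $x_R=f_1x_3/\mu=1-\sigma=1-p(R)$. In both cases $x_N=(1-\sigma)x_R/(1-\sigma+\mu)$ equals the right-hand side of (\ref{EQ:RAT}). Thus, along a segment,
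\[
z'(\mathbf x)=(1-\alpha t)\Big(1-\frac{t}{1-(\alpha-m)t}\Big).
\]
This rational function has a pole at $t=1/(\alpha-m)$. It therefore agrees with any given polynomial at only finitely many points, and (iv) fails.

\smallskip\emph{Failure of (iii).} Give the weights $1,1,2,1$, in this order, to
\[
(J_0,\emptyset),\qquad (N-1,\emptyset),\qquad (N-1,N-1),\qquad (N-3,N-3).
\]
The generated assessment has $x_1=\frac12$, $x_2=\frac14$, $x_3\in\{\frac13,\frac12\}$, and $x_i\in\{\frac14,\frac25\}$ for $i>3$. Moreover $x_R=\frac14$ and $x_N=(x_R+x_1)/5=\frac3{20}$. For this $\mathbf x$, the partition with one block has $T_M[\pi]=\frac14$, and every other partition has $T_M[\pi]\le\frac18<\frac3{20}$. It remains to show that $\frac14\notin Z(\mathbf x)$.

Suppose that a coherent extension has $x_N=x_2=\frac14$, and let $w$ solve $(\Sigma_N)$. As $\C_N\le\C_2$, we have $\C_N=\C_2$ on the support of $w$. Since $N$ is not a pattern, $\C_N\le\frac12$ everywhere. Hence $w(E_2H_2)=0$, and so $w(H_2)=0$. Then $\C_N=\frac14$ on the support, which means that no conditional event is false there. But $w(H_i)>0$ for some $i$, and then $w(\overline E_iH_i)=p_i\,w(H_i)>0$, a contradiction.
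\qed\end{proof}

\begin{remark}
Every expression built from $T_L$, $T_P$, $T_M$, their dual t-conorms, the negation $u\mapsto1-u$ and constants is piecewise polynomial. Hence the lower bound is given by such an expression if and only if the antecedents are hierarchical.
\end{remark}

\section{Further Results on the Lower Bound}
We now examine the lower bound for families which need not be hierarchical. The \emph{compatibility graph} has vertex set $N$, and it joins $i\ne j$ when $H_iH_j\neq\emptyset$.

\subsection{On Zero Prevision}
\begin{theorem}\label{THM:ZERO}
For any family of antecedents, $z'(\mathbf x)=0$ if and only if $T_L[B]=0$ for some compatible set $B$, that is, if and only if $\sigma\ge1$. If $\sigma<1$, then
\[
z'(\mathbf x)\ \ge\ \prod_{i=1}^n\frac{1-\sigma}{1-\sigma+p_i}.
\]
\end{theorem}
\begin{proof}
If $B$ is compatible and $T_L[B]=0$, apply Proposition \ref{PROP:INNER} to the partition formed by $B$ and singletons. If $\sigma<1$, set $r_i=p_i/(1-\sigma)$. Since $1+\sum_{i\in J\cap U}r_i\le\prod_{i\in J\cap U}(1+r_i)$, formula (\ref{EQ:SIGMA}) and induction on $|U|$ give $x_U\ge\prod_{i\in U}(1+r_i)^{-1}$.
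\qed\end{proof}

\begin{remark}
This result resembles the Lov\'asz local lemma (\cite{ErLo75}). By Lemma \ref{LEM:BASIC}(b), the compatibility graph is a dependency graph for the events $A_i$. For arbitrary events with a dependency graph of maximum degree $d\ge2$, the threshold on the $p_i$ which guarantees a positive conjunction is $(d-1)^{d-1}/d^d$ (\cite{Shea85}; see also \cite{ScSo05}). For conditional events no bound on the degree is needed: if at most $k$ antecedents can be true together, it is enough that $p_i<1/k$ for every $i$.
\end{remark}

\subsection{On Jointly Incompatible Antecedents}
A direct analogue of the relation $HK=\emptyset$ is $H_1\cdots H_n=\emptyset$. For $n\ge3$, if this is the only relation, then (H2) fails.

\begin{theorem}\label{THM:JOINT}
Let $n\ge3$, and assume that the patterns are exactly the nonempty proper subsets of $N$. Let $x_1\ge x_2\ge\cdots\ge x_n$ and $t=T_L(x_2,\ldots,x_n)$. If $t=0$, then $z'(\mathbf x)=0$. If $t>0$, then
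\[
z'(\mathbf x)=\frac{x_1t^2}{x_1t+(1-x_1)x_2}.
\]
\end{theorem}
\begin{proof}
The case $t=0$ follows from Theorem \ref{THM:ZERO}. If $t>0$ and $x_1=1$, the formula gives $t=T_L[N]$, which is attained by Proposition \ref{PROP:INNER} with the blocks $\{1\}$ and $N-1$. So let $t>0$ and $p_1>0$. Then $x_2-t=\sum_{j\ge3}p_j>0$.

Take $s_1=x_2/(x_1t)$ and $s_j=1/t$ for $j\ge2$. Set $r_i=s_ip_i$ and $r(J)=\sum_{i\in J}r_i$. Since $r_1\le r_2\le\cdots\le r_n$, every pattern satisfies $1+r(J)\le1+r(N-1)=1/t$. Every pattern containing $1$ satisfies
\[
1+r(J)\le1+r(N-2)=x_2/t+r_1=s_1.
\]
Thus (\ref{EQ:STAKES}) holds. The claimed bound is $\theta=t/(1+r_1)$, and $x_{N\setminus J}\ge t-p_1+p(J)$. By Lemma \ref{LEM:BET}, to obtain $z'(\mathbf x)\ge\theta$ it suffices to show that
\[
D(J)=t-p_1+p(J)-\theta\,(1+r(J))\ge0\qquad\text{for every }J\neq\emptyset.
\]
Each $j\ge2$ in $J$ contributes to $D(J)$ the amount $p_j(1-\theta/t)\ge0$, which is smallest for $j=2$. Hence we only need to check $J=\{1\}$ and $J=\{2\}$. We have $D(\{1\})=0$ and
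\[
(1+r_1)\,D(\{2\})=r_1(t+p_2-p_1)-p_1=\frac{p_1(x_1-x_2)(x_2-t)}{x_1t}\ge0.
\]

For the sharpness, consider the weights
\begin{align*}
w(\{1\},\emptyset)&=x_1t, & w(N-1,\{2\})&=p_1p_2(x_2-t),\\
w(N-2,\{1\})&=p_1t, & w(N-1,\{j\})&=p_1p_jx_2\quad(j\ge3).
\end{align*}
We have $w(H_1)=t$, $w(H_2)=p_1(x_2-t)$, and $w(H_j)=w(\HH_{N-1})=p_1x_2$ for $j\ge3$. Hence the generated assessment extends $\mathbf x$. It has $x_{N-1}=p_1t\,x_2/(p_1x_2)=t$, and therefore $x_N=x_1t\cdot t/(x_1t+p_1x_2)=\theta$.
\qed\end{proof}

\subsection{On Antecedents Compatible at Most in Pairs}
\begin{theorem}\label{THM:HAM}
Let $n\ge3$, assume that no three antecedents are compatible, and let $x_1=\cdots=x_n=x$, with $\frac12<x<1$. Then
\begin{equation}\label{EQ:HAM}
z'(\mathbf x)\ \ge\ \frac{(2x-1)^{n-1}}{x^{\,n-2}}.
\end{equation}
If moreover every singleton is a pattern, then equality holds if and only if the compatibility graph has a Hamiltonian path.
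\end{theorem}
\begin{proof}
Set $y=(2x-1)/x$, so that $0<y<x$. Let $\ell_0=1$ and $\ell_k=xy^{k-1}$ for $k\ge1$. The right-hand side of (\ref{EQ:HAM}) is $\ell_n$.

\smallskip\emph{The inequality.} Let $\M$ be a coherent extension of $\mathbf x$. We prove that $x_U\ge\ell_k$ by induction on $k=|U|$; the cases $k\le1$ are trivial. Let $k\ge2$ and use (\ref{EQ:GAIN}) with $s_i=1/(2x-1)$. On the constituents contained in $\HH_U$ there are three cases.
\begin{enumerate}
\item[(a)] $F\cap U=\emptyset$ and $J\cap U=\{i\}$. Then $G_U=1/y$ and $\C_U=x_{U-i}\ge\ell_{k-1}=\ell_kG_U$.
\item[(b)] $F\cap U=\emptyset$ and $|J\cap U|=2$. Then $G_U=1/(xy)$ and $\C_U\ge\ell_{k-2}\ge\ell_kG_U$. The last inequality is strict if $k\ge3$.
\item[(c)] $F\cap U\neq\emptyset$. Then $\C_U=0\ge\ell_kG_U$, with equality only if $|J\cap U|=2$ and $|F\cap U|=1$.
\end{enumerate}
Averaging with a solution $w$ of $(\Sigma_U)$ gives $x_U\ge\ell_k$. Moreover, if $x_U=\ell_k$, then $\C_U=\ell_kG_U$ on the support of $w$.

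\smallskip\emph{Equality implies a path.} Suppose that $x_U=\ell_k$ with $k\ge2$, and that the support of a solution $w$ of $(\Sigma_U)$ contains a constituent of type (a) with $J\cap U=\{i\}$. We claim that the graph induced on $U$ has a Hamiltonian path starting at $i$.

By (a), $x_{U-i}=\ell_{k-1}$. As $w(H_i)>0$, the support also contains a constituent where $E_i|H_i$ is false. By (c), this constituent has $J\cap U=\{i,j\}$ and $F\cap U=\{i\}$, for some $j$ adjacent to $i$. This proves the claim for $k=2$. For $k\ge3$, the distribution $w(\cdot|\HH_{U-i})$ solves $(\Sigma_{U-i})$. The constituent just found belongs to its support and is of type (a) for $U-i$, with index $j$. The claim follows by induction.

Now suppose that $x_N=\ell_n$. Since $\ell_n>0$, the support of a solution of $(\Sigma_N)$ contains a constituent with $F=\emptyset$. As $n\ge3$, it must be of type (a), and the claim gives a Hamiltonian path.

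\smallskip\emph{A path implies equality.} Let $1,2,\ldots,n$ be a Hamiltonian path, and set $q=(1-x)/x=1-y$. Consider the constituents
\[
K_0=(\{1\},\emptyset),\quad K_i=(\{i,i+1\},\{i\})\ \ (1\le i<n),\quad K_n=(\{n-1,n\},\{n\}),
\]
with weights $w_i=q^i$ for $i\le n-2$, and $w_i=q^i/(1-q^2)$ for $i=n-1,n$. For each $i$ we have $w(\overline E_iH_i)=q\,w(E_iH_i)$, so the generated assessment extends $\mathbf x$.

Let $U_i=\{i,\ldots,n\}$. For $i<n$, the weighted constituents contained in $\HH_{U_i}$ are $K_{i-1},\ldots,K_n$, with total weight $q^{i-1}/(1-q)$. The conjunction $\C_{U_i}$ equals $x_{U_{i+1}}$ on $K_{i-1}$ and vanishes on the others. Thus $x_{U_i}=y\,x_{U_{i+1}}$, and $x_N=xy^{n-1}=\ell_n$.
\qed\end{proof}

\begin{example}
In Example \ref{EX:TREE}, drop the inclusion $H_1\vee H_3\subseteq H_2$ and keep only the relation $H_1H_3=\emptyset$. The compatible sets are unchanged, but (H1) now fails. For $x=\frac34$, Theorem \ref{THM:HAM} shows that the lower bound decreases from $\frac38$ to $\frac13$. Thus the bound depends on the implications among the antecedents as well as on their incompatibilities.
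\end{example}

\begin{remark}
Every graph on $n\ge3$ vertices occurs in Theorem \ref{THM:HAM}. Take its vertices and edges as the possible cases for the antecedents, and let $H_i$ consist of the vertex $i$ and the edges incident to it. As the Hamiltonian path problem is NP-complete (\cite{GaJo79}), computing $z'$ exactly is NP-hard, even if the patterns are listed explicitly, have at most two elements, and all the $x_i$ equal $\frac23$.
\end{remark}

\section{Conclusions}
For conditional events with logically unconstrained consequents, we have determined the relations among the antecedents under which the sharp bounds on the conjunction are products of Lukasiewicz and of Minimum t-norms. They are those described by (H1) and (H2), and under them every coherent prevision is a product of Frank t-norms with a common parameter. For all other families the lower bound is not piecewise polynomial. We have also characterized its zeros, and we have computed it for jointly incompatible antecedents and in the Hamiltonian case of Theorem \ref{THM:HAM}.

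We have not determined the upper bound for non-hierarchical families, nor whether it can be piecewise polynomial for one of them. The sharp analogue of (\ref{EQ:HAM}) when at most $k\ge3$ antecedents can be true together is also left open for $n>k+1$.

\end{document}
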